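# Optimal convergence exponents for the gradient descent akin method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient descent akin method of Chen, Chen and Bletzinger combines the normalized objective and barrier gradients with a weight $\zeta$. Its known convergence theorem yields an $\varepsilon$-KKT point in time $O(\varepsilon^{-2})$. We give a self-adaptive rule for $\zeta$ that reduces the time to $O(\varepsilon^{-\alpha})$, where $\alpha=\min\{2,\,1+\frac{n-2}{k-1}\}$, for nonconvex $C^k$ problems with $n$ variables and any number of inequality constraints. No rule for $\zeta$ achieves a smaller exponent. A constant $\zeta$ cannot improve on the exponent $2$, even for polynomial problems in the plane. We also show that, with one constraint and $C^\infty$ data, a constant $\zeta$ achieves every exponent larger than $1$ for almost every right-hand side of the constraint.

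## 1 Introduction

This paper determines how fast the gradient descent akin method (GDAM) can solve the problem
$$
\text{minimize } f(x)\quad\text{subject to } g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}
$$
where $x\in\mathbb R^n$ and $n\ge2$. Let $\Omega$ be the feasible set, $\Omega_-$ the strictly feasible set, and $\Phi=-\sum_i\log(-g_i)$ the logarithmic barrier. The method, due to Chen, Chen and Bletzinger [1], follows the system
$$
\dot x=\mathbf s:=-u-\zeta v,\qquad u=\frac{\nabla f}{|\nabla f|},\quad v=\frac{\nabla\Phi}{|\nabla\Phi|}. \tag{2}
$$
For a single constraint $g$, we have $v=\nabla g/|\nabla g|$.

For a single constraint and a constant $\zeta\in[0,1)$, the main result of [1] (Theorems 1 and 5) says that the trajectory reaches the boundary within time $C/(1-\zeta)$. At the point reached, the angle $\theta$ between $\nabla f$ and $\nabla g$ satisfies $1+\cos\theta\le1-\zeta$.

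Call $x\in\Omega$ an *$\varepsilon$-KKT point* if some multipliers $\lambda_i\ge0$ satisfy
$$
\Big|\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)\Big|\le\varepsilon,\qquad \sum_i\lambda_i|g_i(x)|\le\varepsilon .
$$
Since $|u+v|^2=2(1+\cos\theta)$, the result of [1] provides such a point in time $O(\varepsilon^{-2})$. The design and analysis of a self-adaptive $\zeta$ are left open in [1, Section 8].

### 1.1 Main results

Our standing assumptions are:

- **(A1)** $f(x)\to+\infty$ as $|x|\to\infty$.
- **(A2)** $\nabla f\ne0$ on $\Omega$.
- **(A3)** At no point of $\Omega$ does a convex combination of the active constraint gradients vanish.
- **(A4)** $f$ and the $g_i$ are of class $C^k$, with $k\ge2$.

Condition (A3) is the Mangasarian–Fromovitz constraint qualification. Some statements use the stronger single-constraint hypothesis of [1]:

- **(A3′)** $m=1$ and $\nabla g\neq0$ on $\Omega$.

We propose to run (2) with
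$$
\zeta(x)=\max\{0,\ 1+\max_i g_i(x)\}. \tag{3}
$$
This rule does not involve $\varepsilon$, $k$ or any Lipschitz constant. Put
$$
\alpha=\min\Big\{2,\ 1+\frac{n-2}{k-1}\Big\}.
$$
We prove the following.

- A constant $\zeta$, however it is tuned to $\varepsilon$, can need time $\varepsilon^{-2+o(1)}$ on planar polynomial problems (Theorem 1).
- With (3), the trajectory is strictly feasible, and it is $\varepsilon$-KKT outside a set of times of measure $O(\varepsilon^{-\alpha})$. This measure is also $o(\varepsilon^{-2})$ for every $C^2$ problem (Theorem 2).
- Under (A3′), the bound $O(\varepsilon^{-\alpha})$ holds for the number of explicit steps of a fixed size (Theorem 3).
- For every $n$ and $k$, no rule for $\zeta$ has a worst-case exponent below $\alpha$ (Theorem 4).
- Under (A3′), for $C^\infty$ data and constant $\zeta$, the KKT residual averaged over the constraint level is at most $(1-\zeta)^{1-o(1)}$ (Theorem 5). The bound of [1] is $O((1-\zeta)^{1/2})$.

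Thus the exponent of [1] can be lowered exactly when $k\ge n$. It becomes $1$ in the plane, and $1+o(1)$ for $C^\infty$ data in every dimension. We assume no convexity, analyticity or second-order nondegeneracy.

### 1.2 Organization of paper

Section 2 discusses earlier work, and Section 3 derives the rule (3). Section 4 studies an example that defeats constant parameters. The upper bounds are proved in Section 5 and the lower bound in Section 6. Section 7 returns to constant parameters, and Section 8 concludes.

## 2 Related works

### 2.1 Normalized gradient methods

Algorithms and applications of GDAM are developed further in [2]. We know of no earlier improvement of the exponent $2$ for general nonconvex problems. For $\zeta=1$, the field (2) is the bisector direction of multiobjective optimization [3]. For flows of that kind, [4] proves the nonconvex rate $O(t^{-1/2})$, which again corresponds to the exponent $2$.

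### 2.2 Dynamical systems approaches

Rule (3) slows the approach to the boundary in proportion to the slack. The same principle underlies the safe gradient flow [5], whose velocity solves a quadratic program. Here the velocity keeps the closed form (2).

For constant $\zeta$ near $1$, the system has two time scales and resembles the singularly perturbed gradient flows of [6]. As in that work, the energy estimate gives only weak control of the length of trajectories.

### 2.3 Interior-point and feasible methods

Complexity bounds for nonconvex barrier methods appear in [7, 8, 9], and a feasible $O(\varepsilon^{-2})$ method appears in [10]. For Lipschitz gradients, the exponent $2$ is optimal among dimension-free bounds [11]. Other algorithms beat it in fixed dimension [12]. Our constants depend on the dimension, and our lower bounds concern the system (2), not arbitrary algorithms.

### 2.4 Quantitative real geometry

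Our proofs borrow four ideas. Lemma 4 adapts Yomdin's quantitative Sard theorem [13], and its proof by Taylor approximation, to approximate KKT points. Theorem 4 uses a construction modeled on Whitney's example [14]. Comparing a trajectory with a curve of smallest gradients goes back to Kurdyka [15] and D'Acunto and Kurdyka [16]. Comparing line integrals through the sign of a curl is Miele's method [17].

## 3 Deriving the self-adaptive search direction

Fix $x_0\in\Omega_-$. The set $X=\{x\in\Omega: f(x)\le f(x_0)\}$ is compact, and $0<a\le|\nabla f|\le A$ on it for some $a,A$. Let $\mathbb B$ be a closed ball containing the unit neighborhood of $X$.

The letters $c,C$ denote positive constants that may change from line to line. In the upper bounds they depend only on $n$, $k$, $a$, $\mathbb B$, the constraints, and a bound for $\|f\|_{C^k(\mathbb B)}$. Trajectories start at $x_0$ and are followed only while feasible.

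Write
$$
\delta=1-\zeta,\qquad r=|u+v|\in[0,2].
$$
The central path is the set $\{r=0\}$.

**Lemma 1.** *Where $\nabla\Phi\ne0$, for every $\zeta\in[0,1]$,*
$$
|\mathbf s|^2=\delta^2+\zeta r^2,\qquad \langle u,\mathbf s\rangle=-\delta-\tfrac12\zeta r^2,\qquad \langle v,\mathbf s\rangle=\delta-\tfrac12r^2. \tag{4}
$$
*In particular, $\langle u,\mathbf s\rangle\le-(\delta+r^2)/8$ and $r\le2|\mathbf s|$.*

*Proof.* The identities follow from $\langle u,v\rangle=r^2/2-1$. The first inequality follows from $\delta\ge\delta/2+\delta r^2/8$. For the second, $u+v=\delta v-\mathbf s$ and $\delta\le|\mathbf s|$. ∎

By (4), the trajectory moves toward the boundary at a speed of order at most $\delta$, and only when $r^2\le2\delta$. A small $\delta$ therefore gives accuracy, but it also slows the passage through the interior. Rule (3) makes $\delta$ small only near the boundary:
$$
\delta(x)=\min\{1,|g_1(x)|,\dots,|g_m(x)|\}.
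$$

Where $\nabla\Phi=0$, we allow $v$ to be any vector of the closed unit ball, and we put $r=2$. The right-hand side of (2) is then upper semicontinuous with nonempty compact convex values. Hence absolutely continuous local solutions exist [18, Chapter 2]. Our results hold for every solution.

## 4 Preliminary study: an analytical 2D example

For odd $p\ge3$, consider
$$
f(x)=\frac{x_1^{p+1}}{p+1}-x_1x_2+x_2+x_2^2,\qquad g(x)=-x_2,\qquad x_0=(1,1). \tag{5}
$$
The objective is coercive, and $\nabla f=(x_1^p-x_2,\ 1-x_1+2x_2)$. Since $1-t+2t^p>0$ for $t\ge0$, there is no feasible critical point. All our assumptions therefore hold, including (A3′).

**Theorem 1.** *For all small $\varepsilon$ and every constant $\zeta\in[0,1)$, the trajectory of (5) contains no $\varepsilon$-KKT point before time $c\,\varepsilon^{-2+1/p}$, where $c$ depends only on $p$.*

*Proof.* The system reads
$$
\dot x_1=\frac{x_2-x_1^p}{|\nabla f|},\qquad \dot x_2=-\delta+\Big(1-\frac{\partial_2f}{|\nabla f|}\Big)\ge-\delta .
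$$
In particular, $x_1$ stays nonnegative. Put $\sigma=\delta^{1/(2p-1)}$. For a small constant $\eta\le1/2$, consider the box $[0,\eta\sigma]\times[0,\sigma^p/2]$. There $|\partial_1f|\le\sigma^p/2$ and $\partial_2f\ge1/2$, so
$$
0\le1-\frac{\partial_2f}{|\nabla f|}\le\frac12\Big(\frac{\partial_1f}{\partial_2f}\Big)^2\le\frac\delta2 .
$$
Hence $-\delta\le\dot x_2\le-\delta/2$ in the box.

Suppose that $x_1(t_1)\le\eta\sigma/2$ and $x_2(t_1)\le\sigma^p/4$. Let $t_0$ be the last time before $t_1$ at which the trajectory enters the box. Then $t_1-t_0\le\sigma^{1-p}$, and so
$$
x_1(t_1)\ge x_1(t_0)+\frac1A\int_{t_0}^{t_1}x_2\,dt-\frac{\eta^p\sigma}{a}.
$$
Either $x_1(t_0)=\eta\sigma$ or $x_2(t_0)=\sigma^p/2$. In the second case,
$$
\int_{t_0}^{t_1} x_2\,dt\ge\delta^{-1}\int_{t_0}^{t_1} x_2(-\dot x_2)\,dt\ge\frac{3\sigma}{32}.
$$
If $\eta$ is small enough in terms of $a,A,p$, both cases give $x_1(t_1)>\eta\sigma/2$, a contradiction. Therefore $\max\{x_1^p,x_2\}\ge c\sigma^p$ along the whole trajectory.

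At an $\varepsilon$-KKT point the multiplier is at least $a-\varepsilon$, so $x_2\le C\varepsilon$ and $x_1^p\le C\varepsilon$. Reaching such a point thus requires $\delta\le C\varepsilon^{2-1/p}$. Since $\dot x_2\ge-\delta$, it takes time at least $(1-C\varepsilon)/\delta$. ∎

*Remark 1.* The example extends to every $n\ge2$. Add the squares of the remaining variables to $f$ and start those variables at zero.

## 5 Global behavior and convergence with the self-adaptive parameter

In this section $\zeta$ is given by (3). Set
$$
\rho=\sqrt{\delta+r^2},\qquad E_\sigma=\{x\in X\cap\Omega_-:\rho(x)\le\sigma\}.
$$
We show that $f$ decreases at rate $\rho^2$ and that $f(E_\sigma)$ has small measure. Together, these facts limit the duration of slow progress.

**Lemma 2.** *There is $\delta_0\in(0,1)$ with the following property. If $x\in X\cap\Omega_-$ and $\delta(x)\le\delta_0$, then $|\nabla\Phi|\ge c/\delta$, and the multipliers $\lambda_i=|\nabla f|/(|\nabla\Phi|\,|g_i|)$ satisfy*
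$$
\lambda_i\le C,\qquad \lambda_i|g_i|\le C\delta,\qquad \Big|\nabla f+\sum_i\lambda_i\nabla g_i\Big|\le Ar. \tag{6}
$$

*Proof.* We have $\delta\nabla\Phi=\sum_i(\delta/|g_i|)\nabla g_i$. When $\delta<1$, the largest weight in this sum equals $1$.

If the first claim failed, there would be a convergent sequence in $\Omega_-\cap\mathbb B$ along which $\delta\to0$, $\delta\nabla\Phi\to0$, and the weights converge. The limiting weights vanish for the constraints inactive at the limit point. This contradicts (A3).

Now (6) follows from $|g_i|\ge\delta$ and $\sum_i\lambda_i\nabla g_i=|\nabla f|\,v$. ∎

**Lemma 3.** *Every maximal trajectory exists for all $t\ge0$, stays in $X\cap\Omega_-$, and satisfies $\frac{d}{dt}f\le-c\rho^2$ almost everywhere.*

*Proof.* We always have $\langle u,\mathbf s\rangle\le-\delta$, so the trajectory stays in $X$ while it is in $\Omega_-$. Where $\nabla\Phi\neq0$, the stated decrease follows from Lemma 1. Elsewhere it follows from $\delta>\delta_0$ and $\rho^2\le5$.

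By (4), $\frac{d}{dt}\Phi\le\delta|\nabla\Phi|\le\sum_i|\nabla g_i|\le C$. On bounded time intervals the trajectory therefore stays in a compact subset of $\Omega_-$, and it can be continued. ∎

We will use the following standard facts [19, Chapters 5, 11 and 14], [20, Chapters 3, 6 and 7]. Consider sets and maps defined by first-order formulas over $\mathbb R$ whose polynomials have degree at most $D\ge2$. The *format* of a formula consists of its number of variables and its logical structure. Below, $N\le D^{\nu}$, where $\nu$ depends only on the format and not on the coefficients.

- **(S1)** Such a set is semialgebraic and has at most $N$ connected components.
- **(S2)** A family of nonempty sets of this kind has a selection whose format depends only on that of the family.
- **(S3)** Semialgebraic sets and maps admit cylindrical $C^1$ cell decompositions. The domain of a function of one variable is covered, up to finitely many points, by at most $N$ intervals on which the function is $C^1$ and monotone.

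**Lemma 4.** *For all sufficiently small $\sigma>0$,*
$$
\operatorname{meas}f(E_\sigma)\le C\sigma^{\,1-\frac{n-2}{k-1}}.
$$

*Proof.* Put $\ell=\sigma^{1/(k-1)}$, so that $\sigma^2\le\sigma\ell=\ell^k$. Divide $\mathbb R^n$ into cubes of side $\ell$.

Every point of $E_\sigma$ satisfies $|g_i|\le\sigma^2$ for some $i$. By (A3), $\nabla g_i\ne0$ on a compact neighborhood of $\Omega\cap\mathbb B\cap\{g_i=0\}$. For small $\sigma$, a cube containing the point lies in the part of this neighborhood where $|g_i|\le C\ell$. That part has volume $O(\ell)$. Hence $E_\sigma$ meets at most $C\ell^{1-n}$ cubes, and it suffices to prove for each such cube $Q$ that
$$
\operatorname{meas}f(E_\sigma\cap Q)\le C\ell^k. \tag{7}
$$

First let $k=2$, so that $\ell=\sigma$. Take $x,x'\in E_\sigma\cap Q$ and the multipliers of Lemma 2 at $x$. Feasibility of $x'$, Taylor's formula and (6) give
$$
f(x')\ge f(x')+\sum_i\lambda_ig_i(x')\ge f(x)-C\sigma^2 .
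$$
Exchanging $x$ and $x'$ proves (7).

Now let $k\ge3$. Let $p_0,p_1,\dots,p_m$ be the Taylor polynomials of degree $k-1$ of $f,g_1,\dots,g_m$ at the center of $Q$. On $Q$, their errors are at most $C_1\ell^k$ in value and $C_1\sigma$ in gradient. For a large constant $C_2$, define
$$
w(t)=\begin{cases}C_2,&|t|\le2C_1\ell^k,\\ C_2\sigma^2/|t|,&|t|>2C_1\ell^k.\end{cases}
$$
Let $S$ be the set of $x\in Q$ for which there are numbers $0\le\lambda_i\le w(p_i(x))$ with
$$
\Big|\nabla p_0(x)+\sum_{i\ge1}\lambda_i\nabla p_i(x)\Big|\le C_2\sigma .
$$
If $|p_i|>2C_1\ell^k$, then $|g_i|\ge|p_i|/2$. Thus (6) shows that $E_\sigma\cap Q\subset S$. The format and degree of $S$ are bounded in terms of $n,m,k$.

By (S2), choose $\gamma:p_0(S)\to S$ with $p_0(\gamma(z))=z$. For all but finitely many $z\in p_0(S)$,
$$
1=\langle\nabla p_0(\gamma),\gamma'\rangle\le C_2\sigma|\gamma'|+\sum_{i\ge1} w(p_i\circ\gamma)\,|(p_i\circ\gamma)'|.
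$$
By (S3), the coordinates of $\gamma$ and the functions $p_i\circ\gamma$ have boundedly many monotone pieces. Integrating over these pieces gives
$$
\operatorname{meas}p_0(S)\le C\sigma\ell+C\int_{-C}^{C}w(t)\,dt\le C\big(\ell^k+\sigma^2\log(1/\sigma)\big)\le C\ell^k .
$$
The last step uses $\ell^k\ge\sigma^{3/2}$.

Finally, $f(E_\sigma\cap Q)$ lies within distance $C_1\ell^k$ of $p_0(S)$, which has boundedly many components by (S1). This proves (7). ∎

**Theorem 2.** *Assume (A1)–(A4), and let $x(t)$ solve (2) with the rule (3). For $0<\varepsilon\le1$, let $T(\varepsilon)$ be the measure of the set of $t\ge0$ at which $x(t)$ is not an $\varepsilon$-KKT point. Then:*

*(i) $T(\varepsilon)\le C\varepsilon^{-\alpha}$;*

*(ii) $T(\varepsilon)=o(\varepsilon^{-2})$ as $\varepsilon\to0$;*

*(iii) every limit point of $x(t)$ as $t\to\infty$ is a KKT point.*

*Proof.* By Lemma 2, $T(\varepsilon)\le\operatorname{meas}\{t:\rho(x(t))>c\varepsilon\}$. By Lemma 3,
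$$
\int_0^\infty\rho(x(t))^2\,dt\le C. \tag{8}
$$
Chebyshev's inequality gives (i) when $\alpha=2$. Dominated convergence, applied to $\varepsilon^2\mathbf 1_{\{\rho>c\varepsilon\}}\le C\rho^2$, gives (ii).

Suppose that $\alpha<2$, and let $I_\sigma=\{t:\sigma/2<\rho(x(t))\le\sigma\}$. The function $f(x(t))$ is absolutely continuous and strictly decreasing. Therefore
$$
c\sigma^2\operatorname{meas}I_\sigma\le\int_{I_\sigma}\Big|\frac{d}{dt}f(x(t))\Big|\,dt\le\operatorname{meas}f(E_\sigma).
$$
Lemma 4 yields $\operatorname{meas}I_\sigma\le C\sigma^{-\alpha}$ for all $\sigma\le\sigma_0$, where $\sigma_0$ is a constant. By (8), the times with $\rho>\sigma_0$ have bounded measure. Summing over the values $\sigma=2^{-j}\sigma_0>c\varepsilon$ proves (i).

For (iii), let $t_j\to\infty$ and $x(t_j)\to x^\star$. By (8), there are times $t_j'$ with $t_j'-t_j\to0$ and $\rho(x(t_j'))\to0$. Since $|\dot x|\le2$, we also have $x(t_j')\to x^\star$. The multipliers in (6) are bounded, so a subsequence converges to KKT multipliers at $x^\star$. ∎

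*Remark 2.* Under (A3′), the result can be stated in the terms of [1]. The proof finds a point of $E_\varepsilon$ in time $O(\varepsilon^{-\alpha})$. By (4), switching there to $\zeta=0$ reaches the boundary in a further time $O(\varepsilon^2)$, with $r=O(\varepsilon)$. A boundary point with $1+\cos\theta\le\eta$ is thus found in time $O(\eta^{-\alpha/2})$, in place of $O(\eta^{-1})$.

The next theorem shows that the gain survives discretization.

**Theorem 3.** *Assume also (A3′). There is $h_0>0$ such that, for $0<h\le h_0$, the iterates*
$$
x^{j+1}=x^j+h\,\mathbf s(x^j),\qquad x^0=x_0,
$$
*with the rule (3) are strictly feasible. For every $0<\varepsilon\le1$, at most $Ch^{-1}\varepsilon^{-\alpha}$ of them fail to be $\varepsilon$-KKT points.*

*Proof.* The maps $\nabla f,\nabla g,u,v$ are Lipschitz near $X$. Suppose that $x^j\in X\cap\Omega_-$, and mark values at $x^j$ by the subscript $j$. Let $x=x^j+\tau\mathbf s_j$ with $0\le\tau\le h$. For small $h_0$, Lemma 1 and $|\mathbf s_j|\le\rho_j$ give
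$$
\frac{d}{d\tau}f(x)\le-\frac a8\rho_j^2+Ch\rho_j^2\le-c\rho_j^2
$$
and
$$
g(x)=g(x^j)+\tau|\nabla g(x^j)|\big(\delta_j-\tfrac12r_j^2\big)+O\big(\tau^2(\delta_j^2+r_j^2)\big).
$$
Hence $g(x)\le g(x^j)+Ch\delta_j<0$. Moreover, $\delta(x)\le C\rho_j^2$ and $r(x)\le C\rho_j$. The whole segment therefore lies in $E_{C\rho_j}$, and induction gives strict feasibility.

The intervals $(f(x^{j+1}),f(x^j))$ are disjoint. The $j$-th has length at least $ch\rho_j^2$ and lies in $f(E_{C\rho_j})$. It follows that $h\sum_j\rho_j^2\le C$ and
$$
ch\sigma^2\,\#\{j:\sigma/2<\rho_j\le\sigma\}\le\operatorname{meas}f(E_{C\sigma}).
$$
We conclude as in Theorem 2(i). ∎

## 6 Sharpness analysis

**Theorem 4.** *Let $n,k\ge2$ and $\alpha'<\alpha$. There are tolerances $\varepsilon_J\to0$ and $C^\infty$ objectives $f_J$, with the constraint $g(x)=-x_n$ and a common initial point, such that:*

*(i) (A1), (A2), (A3′) and (A4) hold with the same $a$, the same $\mathbb B$ and the same bound on $\|f_J\|_{C^k(\mathbb B)}$;*

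*(ii) for every measurable choice of $\zeta(t)\in[0,1]$, the trajectory for $f_J$ contains no $\varepsilon_J$-KKT point before time $\varepsilon_J^{-\alpha'}$.*

*Proof.* Write $x=(\xi,x_n)$ with $\xi\in\mathbb R^d$ and $d=n-1$. Assume first that $d\ge2$. Choose $1<d'<\min\{d,k\}$ such that $1+\frac{d'-1}{k-1}>\alpha'$.

*The building block.* Let $Q=[0,1]\times[-\frac12,\frac12]^{d-1}$. For a large integer $M$ and $q=M^{-1/d'}$, the interior of $Q$ contains $M$ disjoint closed cubes $Q_i=b_i+qQ$. Note that
$$
1<qM<q^{1-k}. \tag{9}
$$

Choose disjoint smooth embedded arcs $\Gamma_0,\dots,\Gamma_M$ as follows. The arc $\Gamma_0$ runs from $0$ to $b_1$, the arc $\Gamma_i$ from $b_i+qe_1$ to $b_{i+1}$, and the arc $\Gamma_M$ from $b_M+qe_1$ to $e_1$. Each runs in the direction $e_1$ near its ends. Apart from its endpoints, each lies in $\operatorname{int}Q\setminus\bigcup_iQ_i$. The arcs can be drawn one after another even when $d=2$, because an unfinished chain of arcs and cubes does not separate $\operatorname{int}Q$.

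Let $\chi$ be smooth, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. There are $U,W\in C^\infty(\mathbb R^d)$ with these properties:

- Near $\mathbb R^d\setminus\operatorname{int}Q$, we have $U=\xi_1+(2M+2)\chi(\xi_1)$ and $W=M\chi(\xi_1)$.
- Near $Q_i$, we have $U=\xi_1+2i$ and $W=i-1+\chi((\xi-b_i)_1/q)$.
- Near $\Gamma_i$, we have $W=i$. On $\Gamma_i$, the vector $\nabla U$ is a nonzero forward tangent.

Indeed, the prescribed value of $U$ is larger at the end of each arc than at its start. In a tubular neighborhood of the slightly prolonged arc, take $U$ to be a function of the arclength of the nearest point, with positive derivative and with the prescribed form near the ends. The prescriptions are compatible, and a cutoff extends them to $\mathbb R^d$.

*The recursion.* We construct functions $H_J=\xi_1+D_J\chi(\xi_1)+R_J$, where $R_J$ has compact support in $\operatorname{int}Q$. Start with $D_0=0$ and $R_0=0$, and set
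$$
H_{J+1}(\xi)=U(\xi)+qD_JW(\xi)+\sum_{i=1}^MqR_J\Big(\frac{\xi-b_i}{q}\Big).
$$
This has the required form, with $D_{J+1}=2M+2+qMD_J$. Hence $D_J\le C(qM)^J$. The summands have disjoint supports, so
$$
\|R_{J+1}\|_{C^k}\le C(qM)^J+q^{1-k}\|R_J\|_{C^k}.
$$
Put $\mu_J=q^{J(k-1)}$. By (9), the derivatives of $\mu_JH_J$ of orders $1,\dots,k$ are bounded on $\mathbb R^d$, uniformly in $J$. Also, $H_J(0)=0$.

On $Q_i$, the function $H_{J+1}$ equals $qH_J((\xi-b_i)/q)$ plus a constant. On $\Gamma_i$, its gradient equals $\nabla U$. By induction, $\nabla H_J$ has an orbit in $Q$ from $0$ to $e_1$ of length at least $(qM)^J$. Along this orbit, $c_0\le|\nabla H_J|\le C_0$, with constants independent of $J$.

*The problems.* Let $P\ge0$ be smooth, zero near $Q$, and equal to $|\xi|^2$ for large $|\xi|$. Define
$$
f_J(x)=x_n+x_n^2+P(\xi)-\mu_JH_J(\xi),\qquad x_0=(0,1).
$$
These functions are uniformly coercive, and $\partial_nf_J\ge1$ on $\Omega$. This proves (i).

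For any $\zeta(t)$, we have $\dot\xi=\mu_J\nabla H_J(\xi)/|\nabla f_J|$ while $\xi\in Q$. So $\xi$ follows the orbit above with speed at most $C_0\mu_J$. Along the orbit, the $\xi$-component of the Lagrangian gradient has norm at least $c_0\mu_J$, whatever the multiplier. With $\varepsilon_J=c_0\mu_J/2$, no $\varepsilon_J$-KKT point occurs before time
$$
\frac{(qM)^J}{C_0\mu_J}=c\,\varepsilon_J^{-1-\frac{d'-1}{k-1}} .
$$
Discarding finitely many $J$ gives (ii).

If $d=1$, then $\alpha=1$. The last step applies with $H_J=\xi_1$ and any sequence $\mu_J\downarrow0$, and gives the time $1/\mu_J$. ∎

## 7 The method with a constant parameter: accuracy at most constraint levels

We now show that, for smooth data, the behavior in Theorem 1 is exceptional with respect to the constraint level.

Assume (A3′), and let $\zeta=1-\delta\in[0,1)$ be constant. For $g(x_0)<b\le0$, let $x^\sharp_{\delta}(b)$ be the first point of the trajectory at which $g=b$. This is the output of the method of [1] for the constraint $g\le b$. It is reached in time $O(1/\delta)$, and its KKT residual is at most $A\,r(x^\sharp_\delta(b))$. The bound of [1] is $r(x^\sharp_\delta(b))\le\sqrt{2\delta}$.

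**Theorem 5.** *There is a number $c_n$, depending only on $n$, with the following property. Under (A1), (A2), (A3′) and (A4), put $\beta=c_n/(k-1)$. Then the trajectory up to the boundary has length at most $C\delta^{-\beta}$, and*
$$
\int_{g(x_0)}^0r\big(x^\sharp_\delta(b)\big)\,db\le C\delta^{1-\beta}. \tag{10}
$$

*Proof.* *Step 1: polynomial data.* A $C^k$ function on $\mathbb R^n$ can be approximated in $C^1(\mathbb B)$ with error $O(D^{1-k})$ by polynomials of degree at most $D$ [21]. Choose approximations of $f$ and $g$ of degree at most $D$, with $2\le D\le C\delta^{-1/(k-1)}$, that change each of $u,v$ by at most $\delta/4$ on $X$.

In Steps 1–4, the symbols $f,g,u,v,r$ refer to these polynomials. For a suitable constant $C_3$, the original trajectory lies in the compact semialgebraic set
$$
Y=\{x\in\mathbb B:\ C_3^{-1}\le|\nabla f|\le C_3,\ \ C_3^{-1}\le|\nabla g|\le C_3\}.
$$
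It satisfies $|\dot x+u+\zeta v|\le\delta/2$. By (4),
$$
|\dot x|\le r+2\delta,\qquad \langle u,\dot x\rangle\le-\frac\delta2,\qquad \langle v,\dot x\rangle\le2\delta,\qquad \langle u+v,\dot x\rangle\le\frac{\delta r-r^2}{2}. \tag{11}
$$

We will apply (S1)–(S3) to finitely many families whose formats depend only on $n$. One number $N\le D^{\nu(n)}$ serves for all of them.

A set $\Gamma\subset\mathbb B$ of dimension at most one in such a family has length at most $CN$. Indeed, for each $i$, all but finitely many hyperplanes $\{x_i=\text{const}\}$ meet $\Gamma$ in at most $N$ points. Hence $\int_\Gamma|dx_i|\le CN$.

*Step 2: comparing multipliers on a fiber.* Let $F=(-f,g):Y\to\mathbb R^2$, with coordinates $p=(z,e)$ in the plane. Put $\lambda=|\nabla f|/|\nabla g|$. Since $\nabla f+\lambda\nabla g=|\nabla f|(u+v)$, every differentiable curve $\gamma$ in $Y$ with $F(\gamma)=(z,e)$ satisfies
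$$
|\lambda(\gamma)e'-z'|\le C\,r(\gamma)\,|\gamma'|. \tag{12}
$$

For $p\in F(Y)$, use (S2) to select a minimizer $y(p)$ of $r$ on $F^{-1}(p)$. Define
$$
\kappa(x)=\frac{\lambda(y(F(x)))}{\lambda(x)}\in[c,C],\qquad
\psi(z)=1+\sup_{x\in Y,\ f(x)=-z}\frac{|\kappa(x)-1|}{\delta+r(x)} .
$$
For each $z\in-f(Y)$, select a point $\gamma(z)$ that attains at least half of this supremum. Let $\tilde\gamma=y\circ F\circ\gamma$.

These two curves are injective and piecewise $C^1$. They have the same image $(z,e(z))$ under $F$, and $r(\tilde\gamma)\le r(\gamma)$. The identity
$$
1-\kappa(\gamma)=\kappa(\gamma)\big(\lambda(\gamma)e'-1\big)-\big(\lambda(\tilde\gamma)e'-1\big)
$$
and (12) give $\psi\le1+C(|\gamma'|+|\tilde\gamma'|)$ almost everywhere. Consequently,
$$
\int_{-f(Y)}\psi\,dz\le CN. \tag{13}
$$

*Step 3: a one-form that controls the speed.* On $F(Y)$, define
$$
\omega=\frac{\lambda(y(p))\,de-dz}{r(y(p))+\delta\psi(z)},
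$$
and set $\omega=0$ elsewhere. Write $\omega=\omega_1dz+\omega_2de$. The coefficients are bounded and semialgebraic.

Along $p(t)=F(x(t))$, we have $\dot z\ge c\delta$, and the numerator of $\omega(\dot p)$ equals $|\nabla f|\langle u+\kappa v,\dot x\rangle$. By (11),
$$
\langle u+\kappa v,\dot x\rangle\le
\begin{cases}
\kappa\langle u+v,\dot x\rangle,&\kappa\le1,\\
\langle u+v,\dot x\rangle+2\delta\psi\,(\delta+r),&\kappa>1.
\end{cases}
$$
In both cases, Young's inequality bounds the numerator by $-cr^2+C\delta^2\psi^2$. The denominator lies between $\delta\psi$ and $r+\delta\psi$. Since $r^2/(r+\delta\psi)\ge r-\delta\psi$, we obtain $\omega(\dot p)\le-cr+C\delta\psi$. Using $\delta\le C\dot z$, (11) and (13), we conclude that
$$
\int|\dot x|\,dt\le CN+C\Big|\int\omega(\dot p)\,dt\Big|. \tag{14}
$$

*Step 4: bounding the line integral.* Choose $M$ with $F(Y)\subset\{|e|<M\}$. Call a point of the plane *regular* if, near it, $\omega$ is $C^1$ and $\partial_e\omega_1-\partial_z\omega_2$ has constant sign, with zero counted as a sign. Let $\Sigma$ consist of the nonregular points and the lines $e=\pm M$. By (S3), $\Sigma$ is a closed semialgebraic set of dimension one.

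Remove the values of $z$ over which $\Sigma$ is not everywhere locally the graph of a $C^1$ function of $z$. By (S3) there are finitely many, and by (S1) at most $N$. Over each remaining interval, the projection of $\Sigma$ is a proper local homeomorphism. There $\Sigma$ consists of at most $N$ disjoint $C^1$ graphs. In each band between consecutive graphs, $\partial_e\omega_1-\partial_z\omega_2$ has constant sign.

Let $L$ be a vertical line or a vertical translate of $\Sigma$. The map $y$ is injective. Applying (12) to the lift by $y$ therefore gives
$$
\int_L|\omega|\le C\operatorname{length}y(L\cap F(Y))\le CN=:\Lambda. \tag{15}
$$

Fix a band, and a compact time interval during which $z(t)$ lies in the base of the band. Move the two boundary graphs into the band by a small $\tau>0$, obtaining graphs $\xi_-<\xi_+$ over this range of $z$. Let $\hat p(t)$ be $p(t)$ with its second coordinate truncated to $[\xi_-(z),\xi_+(z)]$.

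For $\xi=\xi_-$ or $\xi=\xi_+$, put $V(z,e)=\int_{\xi(z)}^e\omega_2(z,s)\,ds$. Differentiation gives
$$
\omega=dV+\Big[\omega_1(z,\xi)+\omega_2(z,\xi)\xi'+\int_{\xi(z)}^e(\partial_e\omega_1-\partial_z\omega_2)(z,s)\,ds\Big]dz .
$$
By (15), the term $dV$ contributes at most $2\Lambda$ in absolute value along $\hat p$. The first two terms in the bracket together contribute at most $\Lambda$. The remaining term is nonnegative for one choice of $\xi$ and nonpositive for the other. Since $\dot z>0$, the two choices give $|\int_{\hat p}\omega|\le3\Lambda$.

At almost every time when $\hat p$ lies on one of the graphs $\xi_\pm$, its velocity is $\dot z\,(1,\xi_\pm')$. By (15), these times contribute at most $2\Lambda$. Hence the times with $\xi_-<e<\xi_+$ contribute at most $5\Lambda$ in absolute value to $\int\omega(\dot p)\,dt$.

Let $\tau\to0$, and then enlarge the time interval. By dominated convergence, the bound $5\Lambda$ holds for the whole band. By (15), the times spent on any one graph of $\Sigma$ contribute at most $\Lambda$. Summing over all bands and graphs gives
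$$
\Big|\int\omega(\dot p)\,dt\Big|\le6\Lambda N(N+1).
$$
By (14), the length is at most $CN^3\le C\delta^{-\beta}$, with $c_n=3\nu(n)$.

*Step 5: averaging over levels.* Return to the original $f$ and $g$. Let $t_b$ be the first time at which $g=b$. By (4), $\frac{d}{dt}g\le C\delta$, so $|b-b'|\le C\delta|t_b-t_{b'}|$. The image of Lebesgue measure under $b\mapsto t_b$ therefore has density at most $C\delta$. By Lemma 1,
$$
\int_{g(x_0)}^0 r(x(t_b))\,db\le C\delta\int r\,dt\le2C\delta\int|\dot x|\,dt,
$$
which proves (10). ∎

**Corollary 1.** *Suppose also that $f$ and $g$ are $C^\infty$, and let $\delta_j=2^{-j}$. For almost every $b\in(g(x_0),0)$ and every $\eta>0$,*
$$
r\big(x^\sharp_{\delta_j}(b)\big)=O(\delta_j^{1-\eta}).
$$
*For these levels, a suitable constant $\zeta$ gives an $\varepsilon$-KKT point in time $O(\varepsilon^{-1-\eta})$, for every $\eta>0$.*

*Proof.* Apply (10) with $k$ so large that $\beta<\eta$. Then $\sum_j\delta_j^{\eta-1}r(x^\sharp_{\delta_j}(b))$ is integrable in $b$, and hence finite almost everywhere. Let $\eta$ run through a sequence tending to zero. The last assertion follows from the time bound $O(1/\delta_j)$. ∎

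*Remark 3.* Estimate (10) improves the bound of [1] when $k>2c_n+1$. We do not claim that its dependence on $n$ and $k$ is sharp.

## 8 Conclusion

Over all rules for $\zeta$, the best worst-case exponent of GDAM on $C^k$ problems in $\mathbb R^n$ is $\min\{2,1+\frac{n-2}{k-1}\}$. A rule that uses only the smallest constraint slack attains it. Constant parameters cannot improve on the exponent $2$ in the worst case. For smooth problems with one constraint, however, they approach the exponent $1$ at almost every constraint level.

Our discrete result covers one constraint. With several active constraints, the normalized barrier gradient need not be uniformly Lipschitz, and a discretization with the same exponent remains open.
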